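# LOWER BOUNDS FOR MINIMIZING THE EXPECTED LOSS OF HEDGING A EUROPEAN CLAIM ON A BINOMIAL LATTICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimal expected loss

$$\min E\,(C-X_n)^+$$

of hedging a claim $C$ over $n$ periods in one fixed incomplete market: two independent driftless binomial stocks, of which only one is traded. The claim is European, so it is a table of $(n+1)^2$ payoffs. We show that every exact linear programming formulation of the minimal loss, as a function of the table and the initial capital, has $2^{\Omega(n/\log n)}$ inequalities. Listing all paths takes $O(4^n)$. Every exact semidefinite formulation has order $2^{\Omega(n^{1/13})}$. For payoffs written in binary, computing the minimal loss, or the first trade of an optimal hedge, is possible in polynomial space and is PSPACE-hard. The results on the loss also hold in an Itô model with constant coefficients, for claims that depend on two counters. They concern exact or high-precision answers: for payoffs in $[0,1]$, the loss is found within $\varepsilon$ in $O(n^4/\varepsilon)$ operations.

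**Key words.** expected loss, hedging, incomplete markets, binomial lattice, extended formulations, computational complexity

**AMS subject classifications.** Primary, 91G20, 90C05; Secondary, 68Q17, 93E20

## 1. Introduction.

In a *complete* binomial market, a European claim is priced and hedged by backward induction over the nodes of a recombining lattice. The work is polynomial in the number $n$ of periods, although there are exponentially many paths. The same is true of superreplication when one stock of the lattice cannot be traded. An agent whose capital $x$ is below the superreplication price must accept some risk, and may look for a nonnegative wealth process $X$, starting from $x$, that attains

$$V(x)=\min E\,(C-X_n)^+. \tag{1.1}$$

Cvitanić (2000), hereafter [C00], and Föllmer and Leukert (2000) proved that such problems have solutions in incomplete markets. Theorem 3.12 of [C00] expresses the optimal terminal wealth through a dual optimizer, which is obtained by compactness. Remark 3.15 of that paper observes that explicit solutions are scarce, and proposes linear or convex programming for discrete models. The obvious program has a variable for each path. For a European claim one would hope for a program on the nodes instead, or for a description of the optimal hedge that can be evaluated in polynomial time.

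We show that the first hope fails, and that the second fails unless P = PSPACE. This happens already for two independent fair coins, one of which drives a traded stock. The epigraph of (1.1), as a function of the payoffs and the capital, turns out to contain a large class of polytopes as plane sections. Take the $0/1$ solutions of any system of integer linear equations in at most $n/48$ unknowns. The polar of their convex hull, or of any affine image of it, is such a section (Theorem 5.1). With a theorem of Göös, Jain, and Watson (2018), this gives

$$2^{\Omega(n/\log n)}\ \le\ \text{size of the smallest exact linear formulation}\ \le\ O(4^n). \tag{1.2}$$

Thus the program on paths is optimal up to a logarithmic factor in the exponent. A theorem of Lee, Raghavendra, and Steurer (2015) gives a superpolynomial bound for semidefinite formulations. These bounds (Theorem 5.2) use no hypothesis from complexity theory. We then show that, for payoffs written in binary, both the value (1.1) and the first optimal trade are PSPACE-hard to compute (Theorem 6.3). Our claims involve exponentially different scales. This cannot be avoided, because an error of $\varepsilon$ times the largest payoff is achieved in time polynomial in $n$ and $1/\varepsilon$.

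The proofs start from an explicitly solvable example. Its dual optimizer depends on the path obtained by reflecting the untraded random walk at every rise of the traded stock. For a suitable parameter, the optimizer is forced to be $0$ or $1$ except on a prescribed family of reflected paths. On that family, a small European perturbation of the claim acts like a path-dependent claim of our choice.

For complete discrete markets, problem (1.1) is solved in Favero and Vargiolu (2006) and Lindberg (2010), among others. The closest hardness results we know place the difficult instance either in a path-dependent payoff or in the model. Chalasani, Jha, and Saias (1999) prove #P-hardness for path-dependent options. Lam and Liu (2014) prove it for European options when the range of returns changes from period to period. Dyer and Stougie (2006) treat general stochastic programs, and obtain PSPACE-hardness when the probabilities depend on the decisions; see also Hanasusanto, Kuhn, and Wiesemann (2016). Halman et al. (2009) give #P-hardness and an approximation scheme for an inventory problem with a scalar state. Here the market is fixed, frictionless, and homogeneous in time, and the only input is a European claim and a capital. We know of no earlier lower bound of either kind for (1.1) in this setting.

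Section 2 describes the market. Section 3 solves the problem by a recursion on sorted lists, relates it to the Itô model of [C00], and gives the upper bounds. The claims are constructed in section 4. They are applied to convex programs in section 5 and to general algorithms in section 6.

## 2. The market model.

Let $\xi_1,\eta_1,\dots,\xi_n,\eta_n$ be independent fair signs, and let $\mathcal F_t=\sigma(\xi_u,\eta_u:u\le t)$. The interest rate is zero, and there are two stocks with prices

$$S_t=\prod_{u\le t}(1+\xi_u/2),\qquad S'_t=\prod_{u\le t}(1+\eta_u/2).$$

Only the first can be held. The gains from trade therefore form the linear space

$$\mathcal G=\Big\{\sum_{t=1}^n\phi_t\xi_t:\ \phi_t\text{ is }\mathcal F_{t-1}\text{-measurable}\Big\}.$$

We call $\phi_t$ the *position* in period $t$; it is half the amount invested in the stock. Put

$$U_t=\#\{u\le t:\xi_u=1\},\qquad Y_t=\eta_1+\dots+\eta_t.$$

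A *European claim* is a function of $(S_n,S_n')$, that is, a random variable $C=g(U_n,Y_n)$. We identify it with its *table* $g$, which has $(n+1)^2$ entries. For $g\ge0$ and $x\ge0$, the minimal expected loss is

$$V_n(x;g)=\min\{E(C-x-\Gamma)^+:\ \Gamma\in\mathcal G,\ x+\Gamma\ge0\}. \tag{2.1}$$

Wealth is a martingale, so the constraint keeps it nonnegative at all times. The epigraph

$$\mathcal E_n=\{(g,x,v):\ g\ge0,\ x\ge0,\ V_n(x;g)\le v\}$$

is a convex polyhedron in a space of dimension $(n+1)^2+2$.

DEFINITION 2.1. *A linear formulation of size $R$ of a convex set is a system of $R$ linear inequalities and any number of linear equations, in the original variables and any number of auxiliary ones, whose solution set projects onto the given set. In a semidefinite formulation of order $R$, the inequalities are replaced by one linear matrix inequality of order $R$. The coefficients may be arbitrary real numbers.*

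Suppose that a linear program with $R$ inequalities has value $V_n(x;g)$ for all $g,x\ge0$. Suppose also that $(g,x)$ enters affinely, and only in the right-hand side of a minimization or only in the objective of a maximization. Then $\mathcal E_n$ has a linear formulation of size $R+O(n^2)$; in the second case this follows from linear programming duality. Definition 2.1 thus covers both primal and dual programs. Introducing one loss variable for each path in (2.1) gives the upper bound in (1.2).

The same claims can be written in the Itô model of [C00]. Take $T=1$, two stocks with zero drift and identity volatility matrix, zero interest, and the constraint set $K=\mathbb R\times\{0\}$. Divide $[0,1]$ into $2n$ equal intervals. Let $\xi_t$ be the sign of the increment of the Brownian motion $W^1$ over interval number $2t-1$, and $\eta_t$ that of $W^2$ over interval number $2t$. We call this the *Itô version* of the market. In it the agent trades continuously and observes both Brownian motions.

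## 3. The minimization problem and its dual.

We use the change of variables

$$w_t=(-1)^{U_t}\eta_t,\qquad M_t=w_1+\dots+w_t,\qquad w=(w_1,\dots,w_n).$$

The variables $\xi_t,w_t$ are again independent fair signs, and they generate the same filtration. Since $\xi_t$ is independent of $(w,\xi_1,\dots,\xi_{t-1})$,

$$E[h(w)\Gamma]=0\quad\text{for every function }h\text{ and every }\Gamma\in\mathcal G. \tag{3.1}$$

A *list* is a finite nondecreasing sequence $L=(L(1),L(2),\dots)$, possibly empty. The *merge* $L\sqcup L'$ is the sorted union of two lists, with multiplicities. Lists of equal length are added term by term, and a number is added to a list by adding it to every entry. Put

$$\Psi_L(x)=\sum_l (L(l)-x)^+,$$

so that $\Psi_{L\sqcup L'}=\Psi_L+\Psi_{L'}$. The following lemma is the familiar decomposition of the stop-loss transform of a comonotone sum; see Dhaene et al. (2002).

LEMMA 3.1. *Let $L^+,L^-$ be lists of equal length, and let $L=(L^++L^-)/2$. Then*

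$$\min_\phi\,[\Psi_{L^+}(x+\phi)+\Psi_{L^-}(x-\phi)]=2\Psi_L(x).$$

*If $x$ and all entries lie in $[a,a']$, the minimum is attained with $x\pm\phi\in[a,a']$.*

*Proof.* Subadditivity of the positive part gives "$\ge$". Consider the polygonal line from $(a,a)$ through the points $(L^+(l),L^-(l))$ to $(a',a')$. It contains a point $(x+\phi,x-\phi)$. Both coordinates are nondecreasing along the line, so $L^+(l)-x-\phi$ and $L^-(l)-x+\phi$ never have opposite signs. This gives equality. □

We shall need the problem in which losses count only on a set $\mathcal T\subset\{-1,1\}^n$ of values of $w$. Given a random variable $D$, attach a list $L_t$ to each node of the tree, that is, to each atom of $\mathcal F_t$. Let $L_n$ be the one-entry list $(D)$ if $w\in\mathcal T$, and the empty list otherwise. At a node at time $t-1$, let $L_t^\pm$ be the merge of the lists at its two successors with $\xi_t=\pm1$, and set

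$$L_{t-1}=\tfrac12(L_t^++L_t^-). \tag{3.2}$$

The sum is defined, because the length of $L_t^\pm$ is the number of words in $\mathcal T$ that begin with $w_1\cdots w_{t-1}$.

PROPOSITION 3.2. *For every real $x$,*

$$\min_{\Gamma\in\mathcal G}E\big[1_{\{w\in\mathcal T\}}(D-x-\Gamma)^+\big]=2^{-n}\Psi_{L_0}(x). \tag{3.3}$$

*The minimum over gains with a given first position $\phi$ is*

$$2^{-n-1}\big[\Psi_{L_1^+}(x+\phi)+\Psi_{L_1^-}(x-\phi)\big]. \tag{3.4}$$

*If $x$ and all values of $D$ lie in $[a,a']$, then (3.3) is attained with $x+\Gamma\in[a,a']$.*

*Proof.* By backward induction and Lemma 3.1, the conditional minimal loss at time $t$, as a function of current wealth, is $2^{t-n}\Psi_{L_t}$. If $D$ takes values in $[a,a']$, so do all the lists. The lemma then lets us keep wealth in $[a,a']$ at every step. □

Take $\mathcal T=\{-1,1\}^n$ and $D=C\ge0$. The last assertion shows that the constraint $x+\Gamma\ge0$ does not affect the value of (2.1). Hence $V_n(x;g)=2^{-n}\Psi_{L_0}(x)$, and in this case $L_t$ depends only on $(U_t,Y_t)$. Linear programming duality gives

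$$V_n(x;g)=\max\{E[h(C-x)]:\ 0\le h\le1,\ E[h\Gamma]=0\ \ \forall\,\Gamma\in\mathcal G\}. \tag{3.5}$$

The variable $h$ corresponds to $zH$ in [C00].

PROPOSITION 3.3. *For $g\ge0$ and $x\ge0$, the minimal expected loss of hedging $g(U_n,Y_n)$ in the Itô version of the market is $V_n(x;g)$.*

*Proof.* The case $x=0$ is trivial, so let $x>0$. Write $\mathcal F(s)$ for the Brownian filtration. Each $\xi_t$ is a stochastic integral with respect to $W^1$ over its own interval. If $\Gamma$ is optimal in (2.1) and $0<\delta<1$, then $E[x+(1-\delta)\Gamma\mid\mathcal F(s)]$ is a wealth process bounded below by $\delta x$. It is therefore admissible. Letting $\delta\to0$ gives "$\le$".

Conversely, let $h$ attain (3.5), and put $h(s)=E[h\mid\mathcal F(s)]$. The constraint says that $E[h\mid\mathcal F_{t-1},\xi_t]=E[h\mid\mathcal F_{t-1}]$. Hence $h(\cdot)$ is constant on the odd intervals, and is a stochastic integral with respect to $W^2$ on the even ones. For any admissible wealth process $X(\cdot)$, the product $h(\cdot)X(\cdot)$ is then a nonnegative local supermartingale. Consequently

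$$E(C-X(1))^+\ge E[h(C-X(1))]\ge E[h(C-x)]=V_n(x;g).\qquad\square$$

We record the upper bounds against which our results should be read. Part (ii) uses the standard device of compressing a convex value function at each step; compare Halman et al. (2009).

PROPOSITION 3.4. (i) *For rational $g,x\ge0$, the value $V_n(x;g)$ and an optimal first position can be computed in polynomial space.*

(ii) *For $0\le g\le1$ and $0<\varepsilon<1$, the value can be computed within $\varepsilon$ by $O(n^4/\varepsilon)$ arithmetic operations and comparisons.*

*Proof.* (i) With the convention $L(0)=L'(0)=-\infty$, we have

$$(L\sqcup L')(l)=\min_{i+j=l}\max\{L(i),L'(j)\}.$$

Any entry of any list is thus given by a recursion of depth $O(n)$, each level of which stores a bounded number of indices and rationals of polynomial length. Summing over $l$ gives the value. Searching for the right segment of the line in Lemma 3.1 gives a position.

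(ii) Let $\ell=\lceil n/\varepsilon\rceil$. Start from lists of $\ell$ copies of each payoff. After each step (3.2), restore the length $\ell$ by replacing disjoint consecutive pairs with their means. At a given $x$, only a pair whose entries lie strictly on opposite sides of $x$ affects $\Psi_L(x)/\operatorname{length}(L)$. There is at most one such pair, and the change is at most $1/(4\ell)$. The dynamic programming step does not increase uniform errors, so the total error is at most $n/(4\ell)$. Each of the $O(n^3)$ triples $(t,U_t,Y_t)$ costs $O(\ell)$ operations. □

*Remark* 3.5. The neighbouring problems all have small formulations. If no stock is traded, as in Example 3.13 of [C00], the loss $E(C-x)^+$ needs $O(n^2)$ inequalities. If both stocks are traded in the Itô version, the loss is $(EC-x)^+$. In our market, the superreplication price is the largest entry of $L_0$. The largest entries satisfy (3.2) with merges replaced by maxima, so the face $\{v=0\}$ of $\mathcal E_n$ has a linear formulation of size $O(n^3)$.

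## 4. A family of European claims.

We begin with an explicit solution.

*Example* 4.1. Let $\beta>1$ and $\lambda=(\beta-1)/(\beta+1)$. The processes

$$Z_t=\lambda^{U_t}\Big(\frac2{1+\lambda}\Big)^t,\qquad \tilde Z_t=(-\lambda)^{U_t}\Big(\frac2{1-\lambda}\Big)^t=(-1)^{U_t}\beta^tZ_t$$

are martingales whose increments belong to $\mathcal G$. Consider the European claim $C_\beta=Y_n\tilde Z_n$. Summation by parts gives

$$C_\beta=\sum_tY_{t-1}(\tilde Z_t-\tilde Z_{t-1})+\sum_t\beta^tw_tZ_t.$$

The first sum lies in $\mathcal G$, as do $w_t(Z_n-Z_t)$ and $Z_n-1$. Hence, for every real $c$,

$$C_\beta-c-Z_n\Big(\sum_t\beta^tw_t-c\Big)\in\mathcal G. \tag{4.1}$$

Use (4.1) as a hedge, and the indicator of $\{\sum_t\beta^tw_t>c\}$ as a dual variable, which is allowed by (3.1). If $x_0$ is large enough to make the claim and the capital nonnegative, we obtain

$$V_n(x_0+c;\,x_0+C_\beta)=E\Big(\sum_t\beta^tw_t-c\Big)^+.$$

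For $\beta\ge2$, this function of $c$ has $2^n$ kinks.

We now choose $\beta$ and $c$ so that the equation $\sum_t\beta^tw_t=c$ has a prescribed set of solutions. Writing signs as letters, define the words

$$F=({+}{-}{+}),\qquad A=F\,F\,F\,F\,({-}{-}{-}{-}{-})\,({+}).$$

The word $F$ has sum $1$. The word $A$ has length $18$ and sum $0$. Its partial sums $a_1,\dots,a_{17}$ lie in $[-1,4]$, and exactly two of them equal $4$. Put $A^{[1]}=A$ and $A^{[0]}=-A$.

Let $0=p_0<p_1<\dots<p_J$ be integers with gaps of at least $10$, and let $n\ge3p_J+18J$. For $b\in\{0,1\}^J$, let $w(b)$ consist of the first $n$ letters of

$$F^{p_1}A^{[b_1]}\,F^{p_2-p_1}A^{[b_2]}\cdots F^{p_J-p_{J-1}}A^{[b_J]}\,FFF\cdots.$$

We call $A^{[b_j]}$ the $j$th *block*. Its first letter reveals $b_j$. From now on

$$\mathcal T=\{w(b):b\in\{0,1\}^J\},$$

and functions on $\mathcal T$ are regarded as functions of $b$. The next proof uses the comparison of digits known from unique expansions in noninteger bases (Erdős, Joó, and Komornik (1990)).

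LEMMA 4.2. *There is an algebraic number $\beta\in(1.9,2)$, independent of $n$ and the $p_j$, with the following property. Let $c_*=\sum_t\beta^tw_t(0)$ and $G(w)=\sum_t\beta^tw_t-c_*$. Then $G=0$ on $\mathcal T$, and $|G|>1/36$ off $\mathcal T$.*

*Proof.* If $A_i$ is the $i$th letter of $A$, then

$$\sum_{i=1}^{18}A_i\beta^{i-18}=1-\sum_{i=1}^5\beta^{-i}+\sum_{i=6}^{17}A_{18-i}\,\beta^{-i}.$$

This is positive at $\beta=2$. At $\beta=1.9$ it is at most $-\frac19+\frac{20}9(1.9)^{-5}<0$. Fix a root $\beta$ between these values. Every block then contributes zero to $\sum_t\beta^tw_t$, so $G=0$ on $\mathcal T$.

Let $w'\notin\mathcal T$. Choose $w\in\mathcal T$ so that the last index $t$ with $w_t\ne w'_t$ is as small as possible. Then $t$ is not the last position of a block, since otherwise changing the sign of that block would reduce $t$.

In $w$, the only runs of three or more equal letters are the runs of five inside the blocks. Each of these is followed by the last letter of its block. Therefore the set $\mathcal I=\{1\le i<t:w_{t-i}=-w_t\}$ omits one of $1,2,3$, and

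$$\sum_{i\in\mathcal I}\beta^{-i}\le\frac1{\beta-1}-\beta^{-3}<\frac{10}9-\frac18=\frac{71}{72}.$$

It follows that

$$-w_tG(w')=w_t\sum_{u\le t}(w_u-w_u')\beta^u\ge2\beta^t\Big(1-\sum_{i\in\mathcal I}\beta^{-i}\Big)>\frac1{36}.\qquad\square$$

We need three facts about the walk $M$ on $\mathcal T$. First, $M_n$ is a constant $\mu$. Second, $M_t$ is within $4$ of the number of copies of $F$ completed outside the blocks by time $t$. Hence

$$M_u-M_t\le8\ \text{ for }u\le t,\qquad M_t\ge p_j-4\ \text{ from the start of block }j\text{ on}. \tag{4.2}$$

Third, for any $\theta:\mathbb Z\to\mathbb R$,

$$\sum_{u=0}^{n-1}\theta(M_u)=\sum_{u=0}^{n-1}\theta(M_u^0)+\sum_{j=1}^Jb_j\,\nabla\theta(p_j). \tag{4.3}$$

Here $M^0$ is the walk for $b=0$, and

$$\nabla\theta(p)=\sum_{i=1}^{17}[\theta(p+a_i)-\theta(p-a_i)].$$

Note that $\nabla\theta(p)$ equals $2\theta(p+4)$ plus a fixed integer combination of $\theta(p-4),\dots,\theta(p+3)$.

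For a function $\rho$ on $\mathcal T$ and a prefix $w_1\cdots w_t$, let $[\rho]_t$ be the list of values of $\rho$ on the words of $\mathcal T$ with that prefix. Let $\alpha$ be an affine function of $b$, and let $k:\mathbb Z\to\mathbb R$ satisfy $k(d)=0$ for $d\le4$. Define lists indexed by the prefixes of words in $\mathcal T$ by

$$N_n=(\alpha(b)),\qquad N_t=\Big[\sum_jk(p_j-M_t)\,b_j\Big]_t+\bigsqcup_{w_{t+1}}N_{t+1}. \tag{4.4}$$

The next lemma realizes this path-dependent recursion by a European claim.

LEMMA 4.3. *There are a table $f$ and a number $\theta_0$, both linear in $(\alpha,k)$, such that the lists (3.2) for $\mathcal T$ and $D=f(U_n,Y_n)$ satisfy*

$$L_0=N_0,\qquad L_1^+=2\theta_0+2\Big[\sum_jk(p_j)b_j\Big]_0.$$

*For rational data, $f$ and $\theta_0$ can be computed in time polynomial in $n$ and the lengths of $\alpha$ and $k(5),\dots,k(2n)$.*

*Proof.* Set $\kappa(d)=0$ for $d\le8$, and solve $\nabla\kappa=k$ successively for $\kappa(9),\kappa(10),\dots$. Let $\alpha_j$ be the coefficient of $b_j$ in $\alpha$, and put

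$$\theta=\theta_0+\tfrac12\sum_j\alpha_j1_{\{p_j+4\}}.$$

Then $\nabla\theta(p_j)=\alpha_j$ and $\theta(0)=\theta_0$. By (4.3), the constant $\theta_0$ can be chosen so that

$$\sum_{u=0}^{n-1}\theta(M_u)=\alpha(b)\quad\text{on }\mathcal T. \tag{4.5}$$

Put $\varphi(q)=\theta(q)-\sum_{u=0}^{n-1}\kappa(M_u^0-q)$, and define

$$f(1,y)=2^n\varphi\Big(\frac{\mu+y}2\Big),\qquad f(2,y)=2^n\kappa\Big(\frac{\mu-y}2\Big),\qquad f(s,y)=0\ \text{ for }s\ne1,2.$$

Only the values $\kappa(d)$ with $d\le2n$ are used, and they come from a linear recurrence with fixed coefficients. This proves the assertions on linearity and computation.

The lists $\tilde L_t=2^{-t}L_t$ obey (3.2) without the factor $\frac12$, with terminal values $2^{-n}f$. We compute them according to the number of rises of the traded stock so far. Let $w\in\mathcal T$. If the only rise is in period $t+1$, then $Y_n=2M_t-\mu$. If the only rises are in periods $t+1<u+1$, then $Y_n=\mu-2(M_u-M_t)$.

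After three or more rises, all entries of $\tilde L$ are zero. After exactly two rises, in periods $t+1<u+1$, all entries therefore equal $\kappa(M_u-M_t)$. Adding such a list is a shift. By backward induction, the list at time $t'$ after a single rise in period $t+1\le t'$ is

$$\Big[\varphi(M_t)+\sum_{u=t'}^{n-1}\kappa(M_u-M_t)\Big]_{t'}.$$

At the nodes with no rise we thus have $\tilde L_n=(0)$ and

$$\tilde L_t=[R_t]_t+\bigsqcup_{w_{t+1}}\tilde L_{t+1},\qquad R_t=\varphi(M_t)+\sum_{u=t+1}^{n-1}\kappa(M_u-M_t).$$

By (4.2), the last sum may be extended to all $0\le u<n$. Applying (4.3) to a translate of $\kappa$ gives

$$R_t=\theta(M_t)+\sum_jk(p_j-M_t)b_j.$$

Together with (4.5), this shows that the lists $\tilde L_t+\sum_{u<t}\theta(M_u)$ at the nodes with no rise satisfy (4.4). Hence $L_0=N_0$. Finally, $L_1^+=2[R_0]_0$. □

It remains to remove the restriction to $\mathcal T$. We do so by adding a large multiple of the claim of Example 4.1. Write $G=G(w)$, and let $\Gamma_*=C_\beta-c_*-Z_nG$, which lies in $\mathcal G$ by (4.1).

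PROPOSITION 4.4. *Let $f$ be as in Lemma 4.3, and suppose that*

$$R\ge\max\{\|f\|_\infty,|x|\},\qquad \Lambda\ge72\cdot4^nR,\qquad x_0\ge\Lambda\|C_\beta-c_*\|_\infty+R.$$

*Then the table $g=x_0+\Lambda(C_\beta-c_*)+f$ is nonnegative, and*

$$V_n(x_0+x;g)=E\big[(\Lambda Z_nG+f-x)1_{\{G>0\}}\big]+2^{-n}\Psi_{N_0}(x). \tag{4.6}$$

*If the loss of $\Gamma\in\mathcal G$ exceeds this minimum by at most $\delta$, then the loss of $\Gamma-\Lambda\Gamma_*$ exceeds the minimum (3.3), with $D=f$, by at most $\delta$.*

*Proof.* Write $\Gamma=\Lambda\Gamma_*+\Gamma'$. The hedging error is then $\Lambda Z_nG+f-x-\Gamma'$. Its positive part is at least

$$(\Lambda Z_nG+f-x-\Gamma')1_{\{G>0\}}+(f-x-\Gamma')^+1_{\{G=0\}}. \tag{4.7}$$

We have $E[\Gamma'1_{\{G>0\}}]=0$ by (3.1), and $\{G=0\}=\{w\in\mathcal T\}$ by Lemma 4.2. Proposition 3.2 and Lemma 4.3 now give "$\ge$" in (4.6).

Choose $\Gamma'$ optimal in (3.3) with $|x+\Gamma'|\le R$. Since $Z_n\ge\lambda^n\ge4^{-n}$, on $\{G\ne0\}$ we have

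$$\Lambda Z_n|G|\ge2R\ge|f-x-\Gamma'|.$$

The positive part of the error then equals (4.7), which proves (4.6). The last assertion follows by taking expectations in the lower bound (4.7) and subtracting (4.6). □

## 5. The size of linear and convex programs.

The *polar* of a polytope $\Pi\subset\mathbb R^e$ with the origin in its interior is the polytope

$$\Pi^\circ=\{c:\ c\cdot z\le1\ \ \forall z\in\Pi\}.$$

For the next result it is enough to take $k=0$ in section 4. Reduction to a single equation is also the route to the known bounds for knapsack polytopes; see Pokutta and Van Vyve (2013) and Avis and Tiwary (2015).

THEOREM 5.1. *Let $\mathcal B\subset\{0,1\}^J$ be the set of $0/1$ solutions of a system of linear equations with integer coefficients. Let $\chi:\mathbb R^J\to\mathbb R^e$ be affine, and suppose that $\Pi=\operatorname{conv}\chi(\mathcal B)$ has the origin in its interior. For every $n\ge48J$ there is an affine map $\iota$ such that*

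$$\Pi^\circ=\{c\in\mathbb R^e:\ \iota(c)\in\mathcal E_n\}.$$

*Proof.* Add the equations with weights equal to successive powers of a large integer. This gives an integer-valued affine function $\gamma$ on $\{0,1\}^J$ whose zero set is $\mathcal B$. Put

$$\alpha_c(b)=\Lambda'\gamma(b)+c\cdot\chi(b)-1,$$

where $\Lambda'>|c\cdot\chi(b)-1|$ for all $b$ and all $c\in2\Pi^\circ$.

Apply section 4 with $p_j=10j$, $k=0$, and $\alpha=\alpha_c$. Then $N_0$ is the list of all values of $\alpha_c$. For $c\in2\Pi^\circ$,

$$\Psi_{N_0}(0)=\sum_{\gamma(b)>0}\alpha_c(b)+\sum_{b\in\mathcal B}(c\cdot\chi(b)-1)^+.$$

Choose $R,\Lambda,x_0$ in Proposition 4.4 to serve for $x=0$ and all $c\in2\Pi^\circ$. The resulting table $g_c$ is affine in $c$. By (4.6), there is an affine function $v$ such that

$$V_n(x_0;g_c)=v(c)+2^{-n}\sum_{b\in\mathcal B}(c\cdot\chi(b)-1)^+,\qquad c\in2\Pi^\circ.$$

Set $\iota(c)=(g_c,x_0,v(c))$ for all $c\in\mathbb R^e$. The convex set $\iota^{-1}(\mathcal E_n)$ meets $2\Pi^\circ$ exactly in $\Pi^\circ$. Since $\Pi^\circ$ lies in the interior of $2\Pi^\circ$, that convex set equals $\Pi^\circ$. □

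We combine this with three published results.

(a) For a polytope of positive dimension, the least size of a linear formulation is the nonnegative rank of its slack matrix (Yannakakis (1991)). The least order of a semidefinite formulation is the positive semidefinite rank of that matrix (Gouveia, Parrilo, and Thomas (2013); Fiorini et al. (2015)). Polarity transposes the slack matrix, so both quantities are the same for $\Pi$ and $\Pi^\circ$.

(b) There are graphs of bounded degree on $N$ vertices for which every linear formulation of the convex hull of the indicators of independent sets has size $2^{\Omega(N/\log N)}$ (Göös, Jain, and Watson (2018), Theorem 1 and the sentence following it).

(c) Every semidefinite formulation of $\operatorname{conv}\{bb^{\top}:b\in\{0,1\}^N\}$ has order $2^{\Omega(N^{2/13})}$ (Lee, Raghavendra, and Steurer (2015), Theorem 1.1).

THEOREM 5.2. *Every linear formulation of $\mathcal E_n$ has size $2^{\Omega(n/\log n)}$. Every semidefinite formulation of $\mathcal E_n$ has order $2^{\Omega(n^{1/13})}$.*

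*Proof.* Substituting $\iota(c)$ into a formulation of $\mathcal E_n$ gives a formulation of $\Pi^\circ$ of the same size or order. By (a), any lower bound for $\Pi$ therefore applies to $\mathcal E_n$. The condition on the origin is met by choosing coordinates in the affine hull of $\Pi$.

Independent sets are described by the equations $b_u+b_v+b_{uv}=1$, with one extra bit $b_{uv}$ for each edge. For the graphs in (b) this uses $J=O(N)$ bits, so $N$ can be taken proportional to $n$.

The products $b_{uv}=b_ub_v$ in (c) are described by $b_u+b_v=2b_{uv}+b'_{uv}$, with two extra bits for each pair $u<v$. This uses $J=N^2$ bits, so $N$ can be taken proportional to $\sqrt n$. □

*Remark* 5.3. The number of periods in Theorem 5.1 is linear in $J$, so improvements in (b) or (c) transfer directly. A bound $2^{\Omega(N)}$ in (b) would determine the exponent in (1.2) up to a constant; see arXiv:2612.35578 for recent work on bounds of this type. The preprint OpenAI (2026) states a semidefinite bound $2^{\Omega(N)}$ for the perfect matching polytope on $N$ vertices. Granting it, Theorem 5.1 with $J=\binom N2$ improves our second bound to $2^{\Omega(\sqrt n)}$. Theorem 5.2 uses neither preprint.

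## 6. The complexity of the optimal hedge.

Theorem 5.2 leaves room for programs whose structure depends on the claim, and for other algorithms. To exclude these we use the function $k$. The idea is that merging two nearly equal lists with well-separated entries puts the minimum and the maximum of corresponding entries side by side. Repeating this operation evaluates quantifiers.

Deciding the truth of a quantified Boolean formula is PSPACE-complete (Stockmeyer and Meyer (1973)). We write an instance as

$$Q_1b_1\cdots Q_mb_m\ \mathsf B(b_1,\dots,b_m),$$

where $\mathsf B$ is a circuit of NAND gates. By adding a variable, we may assume that $\mathsf B$ does not read $b_1$. Encode a string of quantifiers by $v\in\{0,1\}^m$, with $0$ for $\forall$ and $1$ for $\exists$. Let

$$\mathsf B_i(b_1,\dots,b_i;\,v_{i+1},\dots,v_m)\in\{0,1\}$$

be the truth value when the first $i$ variables are fixed and the others are quantified according to $v$. The task is to find $\tau=\mathsf B_0(v^*)$ for a given $v^*$, in which we may take $v_1^*=0$.

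For each gate, with input bits $b',b''$, introduce two bits $o,o'$ and the equation

$$b'+b''+2o+o'=3.$$

It determines $o$ and $o'$, and makes $o$ the output of the gate. Call the new bits $b_{m+1},\dots,b_{J-1}$, and let $b_{\rm out}$ be the output of the circuit. As in Karp (1972), adding the equations with weights $1,8,8^2,\dots$ gives one equivalent equation

$$\sum_{j<J}\gamma_jb_j=\gamma_0 \tag{6.1}$$

with nonnegative integer coefficients. Each $(b_1,\dots,b_m)$ extends to exactly one solution of (6.1), and in this solution $b_{\rm out}=\mathsf B(b_1,\dots,b_m)$. One more bit $b_J$ will absorb unwanted terms.

Define

$$\Sigma_i=\sum_{j=i}^{J-1}\gamma_jb_j,\qquad I_i=\sum_{j=i}^m8^{j-1}b_j,\qquad T_i=\sum_{l=i+1}^mI_l,\qquad \Theta=(m+1)8^m,$$

and

$$\begin{aligned}\rho_i&=\Theta\Sigma_i+I_i+\Theta'b_J\qquad(1\le i\le m),\\ \alpha&=\Theta\sum_{j<J}\max\{m-j+1,1\}\,\gamma_jb_j+4b_{\rm out}+\Theta'b_J.\end{aligned}$$

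Here $\Theta'$ is $8$ plus the value of $\alpha+\sum_i\rho_i$ at $b=(1,\dots,1,0)$. That value does not involve $\Theta'$.

Next we place the blocks. With $H=12J^2$, let

$$s_l=10(l+Hl^2+H^2l^3),\qquad 0\le l<2J.$$

A sum of three of these numbers determines the first three power sums of their indices. It therefore determines the indices, up to order. Set

$$p_j=s_{2j-1}\quad(1\le j\le J),\qquad q_i=s_{2i-2}\quad(1\le i\le m),\qquad n=3p_J+18J.$$

On $\mathcal T$, the walk $M$ visits the level $q_i$ exactly $\nu_i$ times, where $\nu_1=2$ and $\nu_i=3$ for $i>1$. These visits all come before block $i$ and after the earlier blocks.

The differences $p_j-q_i$ with $j\ge i$ are distinct and at least $10$. Let $k(p_j-q_i)$ be the coefficient of $b_j$ in $\rho_i/\nu_i$, and let $k=0$ elsewhere. Let $N_t$ be the lists (4.4) for these data.

LEMMA 6.1. *Let $P_i$ be the list of values of $\Theta\Sigma_i+I_i$ over $(b_i,\dots,b_{J-1})$. Let $N^{(m)}(b_1,\dots,b_m)$ be the list of values of $\alpha$ over $(b_{m+1},\dots,b_{J-1})$, with $b_J=0$. For $i=m,\dots,1$, put*

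$$N^{(i-1)}(b_{<i})=\big(N^{(i)}(b_{<i},0)\sqcup N^{(i)}(b_{<i},1)\big)+P_i. \tag{6.2}$$

*Then $N^{(0)}$ is the lower half of $N_0$, and every entry in the upper half is at least $\Theta'$.*

*Proof.* When $M_t=q_i$, the list added in (4.4) is $[\rho_i/\nu_i]_t$. Its lower half is $P_i/\nu_i$.

Let $M_t=q$ be any other level. We claim that $k(p_j-q)\ne0$ for at most one $j$. Otherwise there are $j\ne l$ with $p_j-q=p_{j'}-q_i$ and $p_l-q=p_{l'}-q_{i'}$, so that

$$p_j+q_i+p_{l'}=p_l+q_{i'}+p_{j'}.$$

This forces $j=j'$, hence $q=q_i$, a contradiction. Moreover, by (4.2), $k(p_j-M_t)\ne0$ implies that block $j$ has not started. The added list is thus either zero or a positive multiple of $[b_j]_t$ for an unrevealed bit $b_j$. In both cases its lower half is zero.

Nothing is added from the start of block $J$ on. At the start of that block, $N_t$ consists of the values of $\alpha$ for $b_J=0$ and $b_J=1$. Going backward from there, we maintain two assertions:

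1. The upper half of $N_t$ is at least $\Theta'$.
2. The lower half is the list produced by (4.4) with $b_J$ fixed at $0$ and with additions only at the levels $q_i$.

Entries of the latter lists are at most $\Theta'-8$, so merges preserve both assertions. Additions preserve them by the first two paragraphs, since all added lists are nonnegative. The reduced recursion is (6.2). □

LEMMA 6.2. *Let $y=\Theta(m+1)\gamma_0+T_0(v^*)$ and $r=\Theta\gamma_0+I_1(v^*)$. The list $N_0$ has exactly two entries in $[y,y+8)$, namely $y+4\tau$ and $y+4\tau+1$. In the same two places, the list $[\rho_1]_0$ has the entries $r$ and $r+1$.*

*Proof.* Divide each entry in (6.2) by $\Theta$, and call the quotient and remainder its *coarse* and *fine* parts. No carries occur, because the fine parts add up to at most $4+m8^m/7<\Theta$.

We first claim that the coarse parts of $N^{(i)}(b_{\le i})$ are the sorted values of

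$$e_i+(m-i+1)\Sigma_{i+1},\qquad\text{where }\ e_i=\sum_{j\le i}(m-j+1)\gamma_jb_j.$$

This holds for $i=m$. If it holds for $i$, the coarse parts of the merge in (6.2) are the sorted values of $e_{i-1}+(m-i+1)\Sigma_i$. Adding $P_i$ adds the sorted values of $\Sigma_i$, which proves the claim for $i-1$.

The *window* of $N^{(i)}(b_{\le i})$ is the set of consecutive places corresponding to

$$\Sigma_{i+1}=\gamma_0-\sum_{j\le i}\gamma_jb_j.$$

By the unique extension property of (6.1), it has $2^{m-i}$ places. The windows of the two lists merged in (6.2) have the same coarse part, and together they fill the window of $N^{(i-1)}$. In those places, the fine parts of $P_i$ are the numbers $I_i(v_i,\dots,v_m)$, each occurring once, in increasing order.

We next claim that the fine parts in the window of $N^{(i)}(b_{\le i})$ are

$$T_i(v)+4\,\mathsf B_i(b_{\le i};v),\qquad v=(v_{i+1},\dots,v_m), \tag{6.3}$$

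in order of increasing $I_{i+1}(v)$. For $i=m$ there is one entry, and its fine part is $4\mathsf B$.

Suppose (6.3) holds for some $i\ge1$. The numbers $T_i(v)$ are distinct multiples of $8$, ordered as $I_{i+1}(v)$. The merged window therefore consists of the consecutive pairs

$$T_i(v)+4\min_{b_i}\mathsf B_i,\qquad T_i(v)+4\max_{b_i}\mathsf B_i.$$

These are the numbers $T_i(v)+4\mathsf B_{i-1}(b_{<i};v_i,v)$ for $v_i=0,1$, in order of increasing $I_i(v_i,v)$. Adding $P_i$ replaces $T_i$ by $T_i+I_i=T_{i-1}$. This proves (6.3).

For $i=0$, the window consists of all entries with coarse part $(m+1)\gamma_0$. The value $\mathsf B_0(v)$ does not depend on $v_1$. Also, $T_0(v)-v_1$ is a multiple of $8$ that determines $(v_2,\dots,v_m)$. Since $\Theta$ is a multiple of $8$, the entries of $N^{(0)}$ in $[y,y+8)$ are exactly the two with $(v_2,\dots,v_m)=(v_2^*,\dots,v_m^*)$. They and the corresponding entries of $P_1$ have the stated values. Finally $y+8\le\Theta'$, so Lemma 6.1 completes the proof. □

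THEOREM 6.3. *Given a nonnegative rational table $g$ and a rational $x\ge0$, written in binary, each of the following tasks can be carried out in polynomial space and is PSPACE-hard under polynomial-time Turing reductions:*

(i) *compute $V_n(x;g)$;*

(ii) *compute the first position of some optimal strategy in (2.1).*

*Both tasks remain PSPACE-hard if an absolute error of $2^{-n-5}$ is allowed.*

*Proof.* The upper bound is Proposition 3.4(i). For hardness, construct the data above and the table $f$ of Lemma 4.3. Take integers $R\ge\max\{\|f\|_\infty,y+5\}$, $\Lambda$, and $x_0$ of polynomial length as in Proposition 4.4, and let $g$ be the resulting table. We have $n=O(J^7)$, and $\beta$ is a fixed algebraic number. We can therefore compute in polynomial time a rational table $\tilde g\ge0$ with

$$\|\tilde g-g\|_\infty\le2^{-n-4}.$$

(i) The first term of (4.6) is affine in $x$. By Lemma 6.2,

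$$V_n(x_0+y+3;g)-2V_n(x_0+y+4;g)+V_n(x_0+y+5;g)=2^{-n}\tau.$$

The value is $1$-Lipschitz in the table. Replacing $g$ by $\tilde g$, and allowing the stated error, changes the left-hand side by at most $4(2^{-n-4}+2^{-n-5})<2^{-n-1}$. Thus three evaluations determine $\tau$.

(ii) Let $x=y+2$. Let $\Gamma$ be optimal for $\tilde g$ and the capital $x_0+x$, with first position $\phi$. Its loss for $g$ is within $2^{-n-3}$ of the minimum.

We have $E[\xi_1C_\beta]=0$, $E[\xi_1Z_n]=-1/\beta$, and $EG=-c_*$. Hence the first position of $\Gamma_*$ is $E[\xi_1\Gamma_*]=-c_*/\beta$, and that of $\Gamma-\Lambda\Gamma_*$ is

$$\phi'=\phi+\Lambda c_*/\beta.$$

With the lists of Lemma 4.3, put $u_l=L_1^+(l)-x-\phi'$ and $u_l'=L_1^-(l)-x+\phi'$. Then $u_l+u_l'=2(N_0(l)-x)$. Proposition 4.4 and (3.4) give

$$\sum_l\big[u_l^++(u_l')^+-(u_l+u_l')^+\big]\le\tfrac14.$$

All terms are nonnegative. The $l$th term is at least $-u_l$ if $N_0(l)>x$, and at least $u_l$ if $N_0(l)<x$.

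Since $q_1=0$ and $\nu_1=2$, Lemma 4.3 gives $L_1^+=2\theta_0+[\rho_1]_0$. If $\tau=1$, apply the first estimate to the entry $y+4$ of Lemma 6.2. If $\tau=0$, apply the second to the entry $y+1$. We obtain

$$x+\phi'-2\theta_0-r\ \le\ \tfrac14\quad\text{if }\tau=1,\qquad x+\phi'-2\theta_0-r\ \ge\ \tfrac34\quad\text{if }\tau=0.$$

Thus any optimal first position, known within $2^{-n-5}$, determines $\tau$. □

*Remark* 6.4. (i) By Proposition 3.3, Theorems 5.1, 5.2, and 6.3(i) also hold for the Itô version of the market. The claims are bounded, so Assumption 3.1 of [C00] is satisfied.

(ii) The value $V_n$ is positively homogeneous in $(x,g)$. Hence, unless P = PSPACE, the dependence on $1/\varepsilon$ in Proposition 3.4(ii) cannot be replaced by a running time polynomial in $\log(1/\varepsilon)$ and the input length.

(iii) In our market the dual optimizer can be taken with $\hat z\hat H\le1$, by (3.5). The knock-out event $\{\hat z\hat H>1\}$ of [C00] is then empty, so the difficulty comes from incompleteness alone and not from the margin requirement. The bounds apply to every method that covers this market. We have not proved them for a prescribed nonzero drift, or for a single payoff such as a call.
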